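# Averaging Denoisers: Minimax Generalization Bounds for Constrained Finetuning with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Text2Data (Wang et al., 2024) finetunes a diffusion model on $N_p$ captioned samples while constraining its unconditional risk to the level attainable in pretraining on $N$ samples. For $M$ candidate networks, its main theorem bounds the objective gap and the constraint violation by $O(\sqrt{\log M/N_p})$. We improve both bounds at once. Under the same assumptions, and with probability $1-\delta$, an average of two networks has gap $\tilde O(\log(M/\delta)/N_p)$. Its violation is at most this amount plus $O(\sqrt{\log(M/\delta)/N}+\sqrt{\log(1/\delta)/N_p})$. No convexity, realizability, growth or Slater condition is needed. When labeled and unlabeled data have the same marginal, we determine the whole trade-off between gap and violation and attain it with three networks. The results extend to outputs with finitely many moments. Lower bounds show that the rates are optimal up to constants, logarithms included, among all averaging rules.

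## 1 Introduction

Captions for molecules, motions and time series are expensive, while uncaptioned examples are often plentiful. Wang et al. (2024) therefore pretrain an unconditional denoiser and finetune it under a constraint that limits forgetting. Their generalization theorem makes three claims: a relaxed empirical feasible set contains the true one, the finetuned model is nearly optimal, and it is nearly feasible.

The last two claims need about $\varepsilon^{-2}\log M$ captions for accuracy $\varepsilon$. Here $M$ counts parameter values, so $\log M$ typically grows linearly with the number of parameters. The full complexity of the model is thus charged to the scarce sample, at the slow rate.

For a single square loss, averaging is a known way to obtain a fast rate. A constraint creates a new difficulty. The best feasible network may lie exactly on the constraint boundary, where it cannot be told apart from many infeasible ones. The same average must then correct the errors made in two different risks. Our contributions are the following.

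- **Both bounds improve.** Averaging two networks reduces the number of captions to order $\varepsilon^{-1}\log(1/\varepsilon)\log(M/\delta)+\varepsilon^{-2}\log(1/\delta)$ (Theorem 1).
- **Equal marginals give an exact trade-off.** Accepting an extra gap $\tau$ reduces the violation to about $\log(M/\delta)/(N\tau)$ (Theorem 2).
- **The tail assumption weakens.** Four moments suffice for the rate of Wang et al., and any higher moment gives a faster rate.
- **The rates are optimal.** We prove matching lower bounds within the diffusion model. We also show that no rule returning a single network can improve the earlier rate (Theorem 3).

## 2 Related works

### 2.1 Learning under risk constraints

Uniform convergence gives square-root bounds for Neyman–Pearson classification (Rigollet and Tong, 2011) and for nonconvex constrained learning (Chamon et al., 2023). Rahimi et al. (2026) treat universal kernel classes under a Slater condition. Woodworth et al. (2017) and Cotter et al. (2019) enforce constraints on held-out data to reduce their dependence on model complexity. We borrow this use of fresh data. Their objective guarantees still rest on uniform convergence.

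Wegel et al. (2025) and, for diffusion models, Cheng et al. (2026) obtain fast rates in semi-supervised multi-objective learning. Those rates concern scalarized objectives and use realizability and convexity. We consider a hard constraint over an arbitrary finite class.

### 2.2 Aggregation

For one bounded square loss, selection is limited to the rate $\sqrt{\log M/n}$, whereas averaging attains $\log M/n$ (Audibert, 2007; Juditsky et al., 2008; Lecué and Mendelson, 2009; Lecué and Rigollet, 2014). Two functions suffice. Mendelson (2019) combines midpoints with median-of-means estimates to handle heavy tails. Our Lemma 2 is a variant of the offset inequalities for star and midpoint estimators (Liang et al., 2015; Kanade et al., 2022). It allows one endpoint to be replaced, which is what lets us respect the constraint.

Distance-dependent feasible sets appear in Hanneke and Kpotufe (2019). Interpolation with a pretrained model was used by Wortsman et al. (2022) and analyzed for linear models by Hao et al. (2025). To our knowledge, the simultaneous bounds of Theorem 1 and the trade-off in Theorems 2 and 3 are new.

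## 3 Problem formulation

The dataset $\mathcal D$ has $N$ i.i.d. points $\mathbf x\in\mathbb R^d$ from $p_{\mathcal D}$. The dataset $\mathcal D_p$ has $N_p\le N$ i.i.d. pairs $(\mathbf x,\mathbf c)$ from $p_{\mathcal D_p}$. Our upper bounds allow any dependence between the two datasets, including $\mathcal D_p\subset\mathcal D$.

Attach to each sample an independent uniform $t\in\{1,\dots,T\}$ and noise $\boldsymbol\epsilon\sim\mathcal N(0,I)$. Put $\mathbf x^{(t)}=\sqrt{\bar\alpha_t}\,\mathbf x+\sqrt{1-\bar\alpha_t}\,\boldsymbol\epsilon$, where $\bar\alpha_t>0$. For networks $\boldsymbol\epsilon_\theta$ indexed by a set $\Theta$ of size $M$, define

$$
\mathcal L_1(\theta)=\mathbb E_{p_{\mathcal D}}\|\boldsymbol\epsilon_\theta(\mathbf x^{(t)},t)-\boldsymbol\epsilon\|^2,\qquad
\mathcal L_2(\theta)=\mathbb E_{p_{\mathcal D_p}}\|\boldsymbol\epsilon_\theta(\mathbf x^{(t)},\mathbf c,t)-\boldsymbol\epsilon\|^2 .
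$$

Let $\mathcal L_1'$ be $\mathcal L_1$ with $p_{\mathcal D_p}$ in place of $p_{\mathcal D}$. The target of Wang et al. is

$$
\theta^*\in\arg\min_{\Theta^*}\mathcal L_2,\qquad \Theta^*=\{\theta:\mathcal L_1'(\theta)\le\xi\},\qquad \xi=\min_\Theta\mathcal L_1 .
$$

Like them, we assume that $\theta^*$ exists. We call the problem *matched* if both datasets have the same $\mathbf x$-marginal, as when captions are missing completely at random. In that case $\mathcal L_1'=\mathcal L_1$.

An *averaging rule* returns a probability vector $w$ on $\Theta$ and uses the denoiser $\boldsymbol\epsilon_w=\sum_\theta w_\theta\boldsymbol\epsilon_\theta$. We identify each $\theta$ with its vertex of the simplex, so $(\theta+\theta')/2$ denotes an average of outputs. The *gap* of $w$ is $\mathcal L_2(w)-\mathcal L_2(\theta^*)$, and its *violation* is $\mathcal L_1'(w)-\xi$.

The same $w$ is used with and without a caption. This preserves the parameter sharing of Text2Data. With separate weights, the constraint would place no restriction on the conditional model.

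Throughout, $M\ge3$, $\delta\le1/8$, and

$$
a=\frac{\log(M/\delta)}{N},\qquad b=\frac{\log(M/\delta)}{N_p},\qquad b_0=\frac{\log(1/\delta)}{N_p}.
$$

For fixed dimension and sub-Gaussian parameter, Wang et al. bound the gap and the violation by $O(\sqrt b)$.

## 4 Methods

Each of the three risks has the form $\mathcal L(w)=\mathbb E\|R_w\|^2=w^\top Gw$, where $R_w=\boldsymbol\epsilon_w-\boldsymbol\epsilon$ and $G$ is positive semidefinite. Put $D(w,w')=(w-w')^\top G(w-w')$. Then $\sqrt D$ is a pseudometric, and

$$
\mathcal L((1-\tau)w+\tau w')=(1-\tau)\mathcal L(w)+\tau\mathcal L(w')-\tau(1-\tau)D(w,w').\tag{1}
$$

This identity suggests the method. If two nearly feasible networks are far apart, their midpoint is feasible. If they are close, their risk difference is easy to estimate, so only one of their risks has to be measured directly. We apply this alternative at successively finer scales.

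### 4.1 Estimating risks and distances

**Definition 1 (Tail condition).** Let $\varphi(y)=e^y-1$ in the *sub-Gaussian case*, and $\varphi(y)=y^{q/2}$ with $q\ge4$ in the *moment case*. The tail condition holds at scale $K$ if $\mathbb E\,\varphi(\|R_\theta\|^2/K)\le1$ for every $\theta$ and each of the three risks.

By convexity, the condition extends to all averages, and every risk is at most $K$.

The assumption of Wang et al. is a special case. If each output coordinate is centered and $\sigma^2$-sub-Gaussian, then each residual coordinate $X$ is $(\sigma+1)^2$-sub-Gaussian. Hence $\mathbb E\exp(3X^2/(8(\sigma+1)^2))\le2$, and Jensen's inequality over coordinates gives $K=6d(\sigma^2+1)$. If the coordinates only have $q$-th absolute moment at most $\sigma^q$, the moment case holds with $K=C_qd(\sigma^2+1)$.

Set $\psi(s)=(1+\log s)/s$ in the sub-Gaussian case and $\psi(s)=s^{4/q-1}$ in the moment case. Define

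$$
\Psi(u,\eta)=\sqrt u\;\psi\big(\max\{1,\eta/\sqrt u\}\big),\qquad
\rho(b)=\Psi(b,1)=\begin{cases}b\,(1+\tfrac12\log\tfrac1b)&\text{sub-Gaussian case},\\ b^{1-2/q}&\text{moment case}.\end{cases}
$$

On $[1,\infty)$, $\psi$ is nonincreasing and $s\psi(s)$ is nondecreasing. So $\Psi$ is nondecreasing in $u$, and for $A\ge1$,

$$
\Psi(u,\eta)\le\sqrt u,\qquad \Psi(Au,\eta)\le A\Psi(u,\eta),\qquad \Psi(u,\eta/A)\le A\Psi(u,\eta).\tag{2}
$$

The positive constants $c,C$ are absolute in the sub-Gaussian case and otherwise depend only on $q$. We assume $b\le c$, since otherwise the earlier bound is already of constant order. Lemmas, algorithms and upper-bound proofs use units in which $K=1$.

We use the standard median-of-means bound (see Lugosi and Mendelson, 2019). There is an absolute $C_0\ge1$ with the following property. For $x\ge1$ and $n\ge C_0x$ i.i.d. observations of variance $V$, the median of $\lceil8x\rceil$ block means has error at most $C_0\sqrt{Vx/n}$ with probability at least $1-e^{-x}$. We call $x$ the *level*.

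Since $\mathbb E\|R_\theta\|^4\le2$, the resulting risk estimate $\tilde{\mathcal L}(\theta)$ satisfies, with that probability,

$$
|\tilde{\mathcal L}(\theta)-\mathcal L(\theta)|\le C_1\sqrt{x/n},\qquad C_1=2C_0.\tag{3}
$$

Differences between nearby networks can be estimated more accurately.

**Lemma 1.** Fix one of the risks, $\eta\in[0,1/2]$, and a set $\mathcal W$ of at most $M^3$ probability vectors. Suppose $u=\log(M/\delta)/n\le c$. From $n$ samples one can compute a positive semidefinite matrix $\hat G$ whose quadratic forms $\hat{\mathcal L},\hat D$ satisfy the following. With probability at least $1-\delta/8$, for all $w,w'\in\mathcal W$,

$$
\begin{aligned}
|\hat{\mathcal L}(w)-\hat{\mathcal L}(w')-\mathcal L(w)+\mathcal L(w')|&\le\eta\hat D(w,w')+\beta,\\
|\hat D(w,w')-D(w,w')|&\le\eta\hat D(w,w')+\beta,
\end{aligned}\tag{4}
$$

where $\beta=C_2\Psi(u,\eta)$ and $C_2$ is absolute.

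Identity (1) and the triangle inequality hold exactly for these surrogates. For a nonempty $U\subseteq\Theta$, define its *leading pair* $(\theta_1,\theta_2)$ as follows. The network $\theta_1$ minimizes $\hat{\mathcal L}_2$ on $U$. The network $\theta_2$ maximizes $\hat D_2(\theta,\theta_1)$ among the $\theta\in U$ with

$$
\hat{\mathcal L}_2(\theta)-\hat{\mathcal L}_2(\theta_1)\le\hat D_2(\theta,\theta_1)/16 .
$$

For $j\in\Theta$, let $m(j)=(j+y)/2$, where $y$ is whichever of $\theta_1,\theta_2$ is farther from $j$ in $\hat D_2$. Ties go to $\theta_2$, so $m(\theta_1)=(\theta_1+\theta_2)/2$.

**Lemma 2.** If $\hat{\mathcal L}_2(j)\le\hat{\mathcal L}_2(\theta_1)$, then every $\theta\in U$ satisfies

$$
\hat{\mathcal L}_2(m(j))+\hat D_2(m(j),\theta)/100\le\hat{\mathcal L}_2(\theta).
$$

Both lemmas are proved in Appendix A.

### 4.2 Constrained averaging on empirical samples

**Algorithm 1 (general marginals).**

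1. **Threshold.** On $\mathcal D$, estimate every $\mathcal L_1(\theta)$ at level $x=\log(8M/\delta)$. Put $e_N=C_1\sqrt{x/N}$. Let $\zeta$ be the least integer multiple of $e_N$ that is at least $\min_\Theta\tilde{\mathcal L}_1+e_N$.

2. **Surrogates.** Use the first $n_0=\lceil N_p/2\rceil$ labeled samples. Estimate every $\mathcal L_1'(\theta)$ at level $x$, and set
$$\hat\Theta^*=\{\theta:\tilde{\mathcal L}_1'(\theta)\le\zeta+C_1\sqrt{x/n_0}\}.$$
Apply Lemma 1 to $\mathcal L_1'$ and $\mathcal L_2$, with $\eta=1/400$ and $\mathcal W=\{(\theta+\theta')/2:\theta,\theta'\in\Theta\}$. Let $\beta$ be its error term.

3. **Scales.** Put $x_0=\log(12/\delta)$, $v_0=\max\{20C_1\sqrt{x_0/N_p},\,8\beta\}$ and $v_k=2^kv_0$. Let $J\ge0$ be least with $v_J\ge1$. From the remaining labeled samples, take disjoint blocks $B_1,\dots,B_J$ with $|B_k|=\lfloor N_p/2^{k+1}\rfloor$.

4. **Refinement.** Set $S_J=\hat\Theta^*$. For $k=J,\dots,1$, let the *anchor* $j_k$ minimize $\hat{\mathcal L}_2$ on $S_k$. Let $z_k$ estimate $\mathcal L_1'(j_k)$ on $B_k$ at level $kx_0$. Set
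$$
\begin{aligned}
F_k&=\{\theta\in S_k:\hat D_1'(\theta,j_k)>32v_k\},\\
S_{k-1}&=\{\theta\in S_k\setminus F_k:\ z_k+\hat{\mathcal L}_1'(\theta)-\hat{\mathcal L}_1'(j_k)\le\zeta+v_k/4\}.
\end{aligned}
$$
Both sets are empty if $S_k$ is.

5. **Output.** Take the leading pair of $U=S_0\cup F_1\cup\dots\cup F_J$. Let $k$ be least with $\theta_1,\theta_2\in S_k$. If $k=0$ or $\hat D_1'(\theta_1,\theta_2)\ge8v_k$, return $m(\theta_1)$. Otherwise return $m(j_k)$. If $U$ is empty, return any network.

In the matched problem, feasibility depends only on risk differences, so no threshold has to be estimated.

**Algorithm 2 (matched marginals, parameter $\tau\in[0,1/2]$).**

1. Apply Lemma 1 to $\mathcal L_1$ on $\mathcal D$, with $\eta=\tau/16$ and $\mathcal W$ the set of all vectors $(1-\tau)(\theta+\theta')/2+\tau\theta''$. Let $\beta_1$ be its error term. Form $\hat{\mathcal L}_2,\hat D_2$ as in Algorithm 1.

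2. Let $\theta_0$ minimize $\hat{\mathcal L}_1$ on $\Theta$, and set
$$U=\{\theta:\hat{\mathcal L}_1(\theta)\le\hat{\mathcal L}_1(\theta_0)+\eta\hat D_1(\theta,\theta_0)+\beta_1\}.$$

3. Let $m$ be the midpoint of the leading pair of $U$, and let $\theta_3$ maximize $\hat D_1(m,\cdot)$ on $U$. Return $(1-\tau)m+\tau\theta_3$.

### 4.3 Generalization bounds

**Theorem 1.** Assume the tail condition at scale $K$. With probability at least $1-\delta$, Algorithm 1 returns the midpoint $\hat w$ of two members of $\hat\Theta^*$, and:

1. $\Theta^*\subseteq\hat\Theta^*\subseteq\{\theta:\mathcal L_1'(\theta)\le\xi+CK\sqrt b\}$.
2. $\mathcal L_2(\hat w)\le\mathcal L_2(\theta^*)+CK\rho(b)$.
3. $\mathcal L_1'(\hat w)\le\xi+CK\big(\sqrt a+\sqrt{b_0}+\rho(b)\big)$.

The proof is in Appendix B. The three items correspond to those of Wang et al. Each of $\rho(b)$, $\sqrt a$ and $\sqrt{b_0}$ is at most $\sqrt b$, so the bounds are never worse in order. Under their assumption, the gap falls from $\sqrt b$ to $b\log(1/b)$. In the violation, the term with $\sqrt{\log M}$ is now charged to the large dataset.

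**Theorem 2.** Assume the tail condition at scale $K$ and matched marginals, and fix $\tau\in[0,1/2]$. With probability at least $1-\delta$, Algorithm 2 returns an average $\hat w$ of at most three members of $U$, and:

1. $\Theta^*\subseteq U$.
2. $\mathcal L_2(\hat w)\le\mathcal L_2(\theta^*)+CK(\rho(b)+\tau)$.
3. $\mathcal L_1(\hat w)\le\xi+CK\,\Psi(a,\tau)$.

The proof is in Appendix C. In the sub-Gaussian case with $\tau\ge\sqrt a$, the violation bound has order $K(a/\tau)\log(e\tau^2/a)$. The choice $\tau=\rho(b)$ leaves the order of the gap unchanged and gives violation at most

$$
CK\min\Big\{\sqrt{\log(M/\delta)/N},\ \frac{N_p}{N}\log N\Big\}.
$$

The second expression does not involve the size of the class.

### 4.4 Optimality of the bounds

Fix $d$, $\sigma$ and the noise schedule. An instance is *admissible* if $\Theta^*\neq\emptyset$ and every output coordinate is centered and $\sigma^2$-sub-Gaussian. In the moment case, the last requirement is replaced by a $q$-th absolute moment of at most $\sigma^q$. In general instances we take the two datasets to be independent. In matched instances, $\mathcal D_p$ captions the first $N_p$ points of $\mathcal D$.

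A rule knows the networks and may be randomized. For $g,v>0$, it *achieves* $(g,v)$ if, on every admissible instance, with probability at least $1-\delta$ its gap is at most $gd\sigma^2$ and its violation is at most $vd\sigma^2$.

**Theorem 3.** There is $c>0$ such that, for $b\le c$, every averaging rule that achieves $(g,v)$ satisfies the following.

1. In both the general and the matched problem, $g\ge c\rho(b)$.
2. In the general problem, $g\le c$ implies $v\ge c(\sqrt a+\sqrt{b_0}+\rho(b))$.
3. In the matched problem, $g\le c$ implies $v\ge c\Psi(a,g)$.
4. In the general problem, a rule that always returns a single network has $g\ge c\sqrt b$ and $v\ge c\sqrt b$.

The proof is in Appendix D. For $\sigma\ge1$ we have $K\asymp d\sigma^2$. Theorems 1–3 then determine, up to constants, all achievable pairs with $g\le c$. In the general problem one rule is optimal in both coordinates. In the matched problem, with sub-Gaussian tails or $q>4$, gap and violation trade against each other once $g$ exceeds $\max\{\rho(b),\sqrt a\}$.

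## 5 Conclusion

The rate in the Text2Data theorem is the best possible for selecting one network. Averaging two networks improves both guarantees, and averaging three attains the optimal trade-off for matched marginals. These results concern sample complexity. The algorithms enumerate $\Theta$, the constants are not optimized, and the lower bounds apply to rules with shared weights.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Fix $w,w'$, write $D=D(w,w')\le4$, and put

$$
X=\|R_w\|^2-\|R_{w'}\|^2,\qquad Y=\|R_w-R_{w'}\|^2,\qquad W=\tfrac12(\|R_w\|^2+\|R_{w'}\|^2).
$$

Then $\mathbb E\varphi(W)\le1$ and $\mathbb EY=D$. Since $\|R_w\pm R_{w'}\|^2\le4W$, for every $\Lambda>0$ we have

$$
\max\{X^2,Y^2\}\le4WY\le4\Lambda Y+16W^2\mathbf 1\{W>\Lambda\}.
$$

For $s\ge1$, take $\Lambda=4s\psi(s)$. We claim that $\mathbb E[W^2;W>\Lambda]\le\psi(s)^2$.

- In the sub-Gaussian case, $W^2\le(16/e^2)e^{W/2}$ and $\mathbb Ee^W\le2$. The expectation is therefore at most $5e^{-\Lambda/2}\le s^{-2}\le\psi(s)^2$.
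- In the moment case, it is at most $\Lambda^{2-q/2}\le s^{8/q-2}=\psi(s)^2$.

Thus $X$ and $Y$ have variance at most $16s\psi(s)D+16\psi(s)^2$.

Estimate $\mathbb EX$ and $\mathbb EY$ for all pairs in $\mathcal W$, at level $x'=\log(16M^6/\delta)$. Put $u'=x'/n$, $\eta'=\eta/4$, $s=\max\{1,\eta'/\sqrt{u'}\}$ and $\Psi'=\Psi(u',\eta')$. With probability at least $1-\delta/8$, every error is at most

$$
4C_0\sqrt{(s\sqrt{u'}D)\,\Psi'}+4C_0\Psi'\le s\sqrt{u'}D+(4C_0^2+4C_0)\Psi'\le\eta'D+\beta',
$$

where $\beta'=(4C_0^2+4C_0+4)\Psi'$. In the last step, either $s\sqrt{u'}=\eta'$, or $s=1$ and $\sqrt{u'}D\le4\Psi'$.

Given the estimates, these error bounds are linear inequalities in $G$. Let $\hat G$ be their positive semidefinite solution of least Frobenius norm, or $0$ if there is none. On the event above, $G$ itself is a solution.

By the triangle inequality, both left sides of (4) are at most $\eta'(D+\hat D)+2\beta'$. The second of these bounds gives $D\le3\hat D+4\beta'$. Hence both are at most $\eta\hat D+4\beta'$. Finally, $4\beta'\le C_2\Psi(u,\eta)$ by (2). ∎

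**Proof of Lemma 2.** Drop the subscript 2 from $\hat{\mathcal L}_2$ and $\hat D_2$. Write $m=m(j)$, $r=\hat D(\theta_1,\theta_2)^{1/2}$ and $h=\hat D(j,y)^{1/2}$. Both $\theta_1$ and $\theta_2$ are within distance $h$ of $j$, so $r\le2h$. By (1),

$$
\hat{\mathcal L}(m)\le\hat{\mathcal L}(\theta_1)+r^2/32-h^2/4\le\hat{\mathcal L}(\theta_1)-h^2/8 .
$$

The distance from $m$ to $\theta_1$ is at most $(h+r)/2\le3h/2$.

For $\theta\in U$, let $\Delta=\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta_1)\ge0$. The choice of $\theta_2$ gives $\hat D(\theta_1,\theta)\le\max\{r^2,16\Delta\}$. Hence

$$
\hat D(m,\theta)\le2(3h/2)^2+2(4h^2+16\Delta)=12.5h^2+32\Delta .
$$

Combining the two displays gives $\hat{\mathcal L}(m)+\hat D(m,\theta)/100\le\hat{\mathcal L}(\theta_1)+0.32\Delta\le\hat{\mathcal L}(\theta)$. ∎

## Appendix B. Proof of Theorem 1

**The good event.** With probability at least $1-\delta/2$, all the direct risk estimates in Steps 1 and 2 satisfy (3), and both surrogates satisfy (4). Then $\xi\le\zeta<\xi+3e_N$. In particular, $\zeta$ is one of three deterministic multiples of $e_N$.

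Run Step 4 with $\zeta$ fixed at any one of these three values, also in the definition of $\hat\Theta^*$. The anchor $j_k$ then depends only on the first $n_0$ labeled samples and on $B_J,\dots,B_{k+1}$. It is therefore independent of $B_k$.

For $1\le k\le J$ we have $v_k<2$, which gives $N_p>100C_1^24^kx_0$. Hence $|B_k|\ge N_p/2^{k+2}\ge C_0kx_0$, and (3) applies. Except with probability $e^{-kx_0}$,

$$
|z_k-\mathcal L_1'(j_k)|\le C_1\sqrt{k2^{k+2}x_0/N_p}\le2^{k+1}C_1\sqrt{x_0/N_p}\le v_k/10.\tag{5}
$$

Summing over $k$ and the three thresholds costs at most $6e^{-x_0}=\delta/2$. This argument does not use independence between $\mathcal D$ and $\mathcal D_p$. We now assume that all these bounds hold.

**Item 1.** This follows from (3), from $\xi\le\zeta<\xi+3e_N$, and from $a\le b$.

**Two properties of the refinement.** For $\theta\in S_k\setminus F_k$, (4) and (5) give

$$
|z_k+\hat{\mathcal L}_1'(\theta)-\hat{\mathcal L}_1'(j_k)-\mathcal L_1'(\theta)|\le\Big(\frac1{10}+\frac{32}{400}+\frac1{16}\Big)v_k<\frac{v_k}4 .
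$$

So every member of $S_{k-1}$ has risk at most $\zeta+v_k/2=\zeta+v_{k-1}$. Also, any $\theta\in S_k$ with risk at most $\zeta$ enters $F_k$ or $S_{k-1}$. Initially all risks are at most $1\le v_J$, and $S_J$ contains every network with risk at most $\zeta$. Therefore

$$
\mathcal L_1'\le\zeta+v_k\ \text{ on }S_k\quad(0\le k\le J),\qquad\quad \Theta^*\subseteq U.\tag{6}
$$

**Item 2.** The output is $m(j)$ with $j=\theta_1$ or $j=j_k$. Since $\theta_1\in S_k$, both choices satisfy $\hat{\mathcal L}_2(j)\le\hat{\mathcal L}_2(\theta_1)$. As $\theta^*\in U$, Lemma 2 and (4) give

$$
\mathcal L_2(\hat w)-\mathcal L_2(\theta^*)\le\Big(\frac1{400}-\frac1{100}\Big)\hat D_2(\hat w,\theta^*)+\beta\le\beta\le C\rho(b).\tag{7}
$$

**Item 3.** Let $k$ be the index in Step 5. If $k=0$, convexity and (6) give $\mathcal L_1'(\hat w)\le\zeta+v_0$.

Suppose $k\ge1$. We claim that $\hat w$ is the midpoint of two members of $S_k$ with $\hat D_1'\ge8v_k$. This is immediate if the test in Step 5 succeeds.

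If the test fails, then $\theta_1$ and $\theta_2$ are at distance less than $\sqrt{8v_k}$. By minimality of $k$, one of them lies outside $S_{k-1}$. It belongs to $U$, so it lies in $F_k$, and its distance from $j_k$ exceeds $2\sqrt{8v_k}$. By the triangle inequality, both $\theta_1$ and $\theta_2$ are farther than $\sqrt{8v_k}$ from $j_k$. The claim thus holds whichever endpoint $m(j_k)$ uses.

By (4), the two endpoints satisfy $D_1'\ge(1-\frac1{400})8v_k-\beta\ge4v_k$. Now (1) and (6) give $\mathcal L_1'(\hat w)\le\zeta+v_k-v_k=\zeta$.

In every case both endpoints lie in $\hat\Theta^*$, and

$$
\mathcal L_1'(\hat w)\le\xi+3e_N+v_0\le\xi+C\big(\sqrt a+\sqrt{b_0}+\rho(b)\big).\qquad∎
$$

## Appendix C. Proof of Theorem 2

Assume that (4) holds for both surrogates. This fails with probability at most $\delta/4$.

**Item 1.** Each $\theta\in\Theta^*$ has $\mathcal L_1(\theta)\le\mathcal L_1(\theta_0)$, so (4) places it in $U$.

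**Item 2.** As in (7), $\mathcal L_2(m)\le\mathcal L_2(\theta^*)+C\rho(b)$. Convexity and $\mathcal L_2(\theta_3)\le1$ give $\mathcal L_2(\hat w)\le\mathcal L_2(m)+\tau$.

**Item 3.** Let $h^2=\hat D_1(m,\theta_3)$. The convex hull of $U$ lies within distance $h$ of $m$, so any two of its points have $\hat D_1\le4h^2$. By the definition of $U$ and convexity, $\hat{\mathcal L}_1\le\hat{\mathcal L}_1(\theta_0)+4\eta h^2+\beta_1$ on this hull.

Using (1), $\tau\le1/2$ and $\hat{\mathcal L}_1(\theta_0)\le\hat{\mathcal L}_1(\theta^*)$, we obtain

$$
\hat{\mathcal L}_1(\hat w)-\hat{\mathcal L}_1(\theta^*)\le4\eta h^2+\beta_1-\tau h^2/2 .
$$

Both $\hat w$ and $\theta^*$ belong to $\mathcal W$ and to the hull of $U$. Hence (4) and (2) give

$$
\mathcal L_1(\hat w)-\xi\le(8\eta-\tau/2)h^2+2\beta_1=2\beta_1\le C\Psi(a,\tau).\qquad∎
$$

## Appendix D. Proof of Theorem 3

### D.1 Reduction to scalar problems

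A *scalar instance* consists of a finite set $\mathcal Z$, functions $h_\theta,h^{\rm c}_\theta:\mathcal Z\to\mathbb R$, and laws $P,P',Q$ on $\mathcal Z$. Its risks are

$$
\ell_1(w)=\mathbb E_Ph_w^2,\qquad \ell_1'(w)=\mathbb E_{P'}h_w^2,\qquad \ell_2(w)=\mathbb E_Q(h^{\rm c}_w)^2 .
$$

We require $\mathbb E\varphi(h_\theta^2)\le1$ under $P$ and $P'$, and $\mathbb E_Q\varphi((h_\theta^{\rm c})^2)\le1$. Call $\theta$ *safe* if one of the following holds:

- $\ell_1'(\theta)<\min_\Theta\ell_1$;
- $P=P'$ and $\theta$ is the unique minimizer of $\ell_1$ on $\Theta$;
- all the functions $h_\theta$ vanish.

Consider finitely many scalar instances that share their functions and each have a safe network. We embed them in the diffusion model.

Label $\mathcal Z$ by positive integers and fix a large $A$. Let $\mathbf x=(\chi Az,0,\dots,0)$, where $\chi$ is a uniform sign and $z$ has law $P$ in $\mathcal D$ and $P'$ in $\mathcal D_p$. Let the caption be an independent pair $(\chi',z')$, with $\chi'$ a uniform sign and $z'\sim Q$. Decode $(\hat\chi,\hat z)$ by rounding the first coordinate of $\mathbf x^{(t)}/(A\sqrt{\bar\alpha_t})$ to the nearest signed label. With $\mathbf 1$ the all-ones vector, define

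$$
\boldsymbol\epsilon_\theta(\mathbf x^{(t)},t)=\frac{\sigma}{\sqrt2}\,\hat\chi\,h_\theta(\hat z)\mathbf 1,\qquad
\boldsymbol\epsilon_\theta(\mathbf x^{(t)},\mathbf c,t)=\frac{\sigma}{\sqrt2}\,\chi'h^{\rm c}_\theta(z')\mathbf 1 .
$$

As $A\to\infty$, the probability of a decoding error tends to zero while the outputs stay bounded. So each risk converges, uniformly in $w$, to $d+(d\sigma^2/2)\ell(w)$ for the corresponding scalar risk $\ell$. For large $A$, every safe network is therefore feasible.

The variables $X=\hat\chi h_\theta(\hat z)$ and $X=\chi'h_\theta^{\rm c}(z')$ are symmetric and satisfy $\mathbb E\varphi(X^2)\le2$ for large $A$. In the moment case, this gives $\mathbb E|\sigma X/\sqrt2|^q\le\sigma^q$. In the sub-Gaussian case, it gives $\mathbb EX^{2i}\le2\,i!$, and hence

$$
\mathbb Ee^{sX}\le1+\sum_{i\ge1}\frac{2\,i!\,s^{2i}}{(2i)!}\le e^{s^2}.
$$

The embedded instances are thus admissible. Their data reveal only the scalar samples and independent signs.

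Put $g'=3g$ and $v'=3v$. For large $A$, a rule achieving $(g,v)$ satisfies, on each of these instances and with probability at least $1-\delta$,

$$
\ell_2(w)\le\ell_2(\theta)+g'\ \text{ for every safe }\theta,\qquad \ell_1'(w)\le\min_\Theta\ell_1+v'.\tag{8}
$$

### D.2 A testing problem

Let $m=M-1$, $p\in(0,1]$ and $\gamma\in(0,0.9]$. Under $P_0$, let $I\sim\mathrm{Bernoulli}(p)$ and let $\omega$ be independent and uniform on $\{\pm1\}^m$. For $1\le j\le m$, let $P_j$ have density $1+\gamma I\omega_j$ with respect to $P_0$. In the next lemma, events depend on $n$ independent draws and possibly on auxiliary randomness.

**Lemma 3.** Suppose $\lambda=np\gamma^2\le\log(M/\delta)/100$.

1. If $P_0(E)\ge1-\delta$, then $P_j(E)>\delta$ for some $j\ge1$. If $\lambda\le\log(1/\delta)/50$, one can take $j=1$.
2. If $E_1,\dots,E_m$ are disjoint, then $P_j(E_j)<1-\delta$ for some $j$.

**Proof.** This is the usual second-moment argument. Let $Z_j$ be the likelihood ratio of the sample under $P_j$ against $P_0$. Direct calculation gives $\mathbb E_0Z_iZ_j=1$ for $i\ne j$, and $\mathbb E_0Z_j^2\le e^\lambda$. It also gives

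$$
\mathbb E_0\frac1{Z_1}=\Big(1+\frac{p\gamma^2}{1-\gamma^2}\Big)^n\le e^{11\lambda},\qquad
\mathbb E_0\frac{Z_1^2}{Z_2}=\Big(1+\frac{2p\gamma^2}{1-\gamma^2}\Big)^n\le e^{11\lambda}.
$$

First suppose $\lambda\le\log(1/\delta)/50$. By Cauchy–Schwarz, $P_1(E)\ge P_0(E)^2e^{-11\lambda}$ and $P_2(E_1)\ge P_1(E_1)^2e^{-11\lambda}$. Both claims follow because $(7/8)^2\delta^{11/50}>\delta$.

Otherwise $M>1/\delta\ge8$ and $\lambda\le(\log M)/50$, so $e^\lambda/m<1/4$. The mixture $m^{-1}\sum_jP_j$ then has chi-square divergence below $1/4$ from $P_0$, and hence total variation distance below $1/4$. This proves the first claim. For the second,

$$
\frac1m\sum_jP_j(E_j)\le\frac1m\sum_j\sqrt{e^\lambda P_0(E_j)}\le\sqrt{e^\lambda/m}<\frac12.\qquad∎
$$

Take $\Theta=\{0,\dots,m\}$ and $H^2=\varphi^{-1}(1/p)/2$. Define

$$
f_0=HI\sqrt{1-\gamma/4},\qquad f_i=HI\sqrt{1-\omega_i}\quad(i\ge1).
$$

Since $f_i^2\le2H^2I$, we have $\mathbb E\varphi(f_i^2)\le1$ under every $P_j$. For all $j\ge0$ and $i\ge1$,

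$$
\mathbb E_jf_0^2=(1-\gamma/4)pH^2,\qquad \mathbb E_jf_i^2=(1-\gamma\mathbf 1\{i=j\})pH^2.\tag{9}
$$

We adjoin a point $\star$ to the sample space, with point mass $P_\star$. Function values not specified below are zero. To *fix the threshold at* $\xi_0\le pH^2$ means to take $P=P_\star$ and $h_\theta(\star)=\sqrt{\xi_0}$ for all $\theta$. This respects the tail requirement, since $pH^2\le\varphi^{-1}(1)$ by concavity of $\varphi^{-1}$.

We will also use

$$
\varphi^{-1}(s^2)\ge(\log2)\,s\psi(s)\qquad(s\ge1).\tag{10}
$$

In the sub-Gaussian case this follows from $1+s^2\ge2s$, and in the moment case it is immediate.

### D.3 Bounds from identifying the best network

**The term $\rho(b)$.** Take $\gamma=0.9$ and $p=b/100$. By (10), $pH^2\ge c\rho(b)$. Under $P_j$ and given $I=1$, the mean of $f_j$ is $0.1H/\sqrt2$, while every other $f_i$ has mean at least $H/\sqrt2$. By Jensen's inequality, $w_j\le1/2$ implies

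$$
\mathbb E_jf_w^2\ge p\,(0.55H/\sqrt2)^2>0.15\,pH^2,\qquad\text{whereas}\qquad\mathbb E_jf_j^2=0.1\,pH^2 .
$$

The events $\{w_j>1/2\}$ are disjoint. We apply part 2 of Lemma 3 with $n=N_p$ in two ways.

- Take $h^{\rm c}=f$, $Q=P_j$, $h=0$ and $P=P'=P_\star$. Every network is safe, so (8) forces $g'\ge0.05pH^2$. This proves item 1.
- Take $h=f$, $P'=P_j$, $h^{\rm c}=0$ and $Q=P_\star$, and fix the threshold at $0.12pH^2$. Network $j$ is safe, so $v'\ge0.03pH^2\ge c\rho(b)$.

**Single networks.** Take $p=1$ and $\gamma=\sqrt b/10$, so that $H^2>1/3$. Use the same two constructions, with threshold $(1-\gamma/2)H^2$ in the second. By Lemma 3, for some $j$ the rule misses network $j$ with probability greater than $\delta$. Then (9) gives $g'\ge3\gamma H^2/4$ in the first construction and $v'\ge\gamma H^2/4$ in the second. This proves item 4.

### D.4 Bounds from testing feasibility

From now on let $Q=P_\star$, $h^{\rm c}_0=0.4$, and $h^{\rm c}_i=0.8$ for $i\ge1$. These satisfy the tail requirement, and

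$$
\ell_2(w)-\ell_2(0)=0.16\big((2-w_0)^2-1\big)\ge0.32(1-w_0).
$$

Whenever network $0$ is safe, (8) implies that the event $E=\{1-w_0\le4g'\}$ has probability at least $1-\delta$.

**Matched marginals.** Put $\tau=\max\{g',\sqrt a\}$, $\gamma=32\tau$ and $p=a/(100\gamma^2)$. Then $p\le1$, and $\gamma\le0.9$ when $c$ is small. Take $h=f$ and $P=P'=P_j$ for $0\le j\le m$. By (9), network $j$ is safe under $P_j$.

Lemma 3 with $n=N$ gives some $j\ge1$ with $P_j(E)>\delta$. All the $f_i$ are nonnegative, so on $E$,

$$
\ell_1(w)\ge w_0^2(1-\gamma/4)pH^2\ge(1-\gamma/4-8g')pH^2\ge(1-\gamma/2)pH^2 .
$$

The minimum over $\Theta$ is $(1-\gamma)pH^2$. By (8), (10) and (2),

$$
v'\ge\gamma pH^2/2\ge c\,\frac a\tau\,\varphi^{-1}(\tau^2/a)\ge c\,\Psi(a,g).
$$

This proves item 3.

For the last two constructions, let $p=1$, $r_0=\sqrt{1-\gamma/2}$, and $r_i=\sqrt{1-2\gamma}$ for $i\ge1$. Take $c$ small enough that $4g'\le1/16$. On $E$,

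$$
\Big(\sum_iw_ir_i\Big)^2\ge r_0^2-2(1-w_0)(r_0^2-r_1^2)\ge1-\frac{11\gamma}{16}.\tag{11}
$$

**The term $\sqrt a$.** Let $\gamma=\sqrt a/10$, $P=P_j$ and $P'=P_\star$. Take $h=f$ away from $\star$, and $h_i(\star)=r_iH$.

Under $P_0$ the threshold is $(1-\gamma/4)H^2$, so network $0$ is safe. Under $P_j$ with $j\ge1$ it is $(1-\gamma)H^2$, so network $1$ is safe. Lemma 3 with $n=N$ gives $P_j(E)>\delta$ for some $j\ge1$. By (11), $v'\ge5\gamma H^2/16\ge c\sqrt a$.

**The term $\sqrt{b_0}$.** Let $\gamma=\sqrt{b_0}/10$ and fix the threshold at $H^2$. Away from $\star$, take $h_i=r_iH\sqrt{1+\omega_1}$.

Network $0$ is safe when $P'=P_0$. Network $1$ is safe when $P'=P_1$, because $(1-2\gamma)(1+\gamma)<1$. Lemma 3 with $n=N_p$ gives $P_1(E)>\delta$. By (11),

$$
v'\ge\big((1-11\gamma/16)(1+\gamma)-1\big)H^2\ge\gamma H^2/8\ge c\sqrt{b_0}.
$$

Together with the bound $v'\ge c\rho(b)$ from D.3, these two bounds prove item 2. ∎

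## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Chamon, L. F. O., Paternain, S., Calvo-Fullana, M., and Ribeiro, A. (2023). Constrained learning with non-convex losses. *IEEE Trans. Inf. Theory*. arXiv:2103.05134.
- Cheng, Z., et al. (2026). Multi-objective learning for diffusion models: A statistical theory under semi-supervised learning. arXiv:2605.25210.
- Cotter, A., et al. (2019). Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*. arXiv:1807.00028.
- Hanneke, S., and Kpotufe, S. (2019). On the value of target data in transfer learning. *NeurIPS*.
- Hao, Y., et al. (2025). Understanding overadaptation in supervised fine-tuning: The role of ensemble methods. arXiv:2506.01901.
- Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.*
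- Kanade, V., Rebeschini, P., and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
- Lecué, G., and Mendelson, S. (2009). Aggregation via empirical risk minimization. *Probab. Theory Related Fields*.
- Lecué, G., and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.*
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Lugosi, G., and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*
- Mendelson, S. (2019). An unrestricted learning procedure. *J. ACM*.
- Rahimi, H., Pougkakiotis, S., and Kalogerias, D. (2026). Constrained learning with universally learnable concept classes. arXiv:2608.08414.
- Rigollet, P., and Tong, X. (2011). Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*.
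- Wang, S., Feng, Y., Lan, T., Yu, N., Bai, Y., Xu, R., Wang, H., Xiong, C., and Savarese, S. (2024). Text2Data: Low-resource data generation with textual control. arXiv:2402.10941.
- Wegel, T., So, G., Park, J., and Yang, F. (2025). On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.
- Woodworth, B., Gunasekar, S., Ohannessian, M. I., and Srebro, N. (2017). Learning non-discriminatory predictors. *COLT*.
- Wortsman, M., et al. (2022). Robust fine-tuning of zero-shot models. *CVPR*.
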